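# State Estimation over Erasure Broadcast and Multi-Access Channels: Counterexamples to Global Optimality and Short Proofs of Restricted Versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article revisits two theorems of Soleymani and Gündüz on estimating Gauss–Markov sources over two-link packet-erasure broadcast and multi-access channels. The theorems assert that a value-of-information encoder and a linear decoder are globally optimal for every time horizon $N$. We show that both are false, already for scalar sources with $N=2$, so neither has a proof at full strength. We then give short proofs of restricted versions, after restoring a missing price term in the multi-access rule. For every $N$, the encoder is optimal for the linear decoder, and in the multi-access case that decoder is also optimal for the encoder. For $N=1$, the pair is globally optimal in every dimension. If only one link carries weight in the loss, the pair is globally optimal for scalar sources, and for $N=2$ with deterministic error rates. Even then it can fail in dimension two with $N=3$ and no packet loss.

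## I. Introduction

A remote monitor can learn about a dynamical system both from the packets it receives and from their absence. The second kind of information couples the design of the encoder to that of the decoder. It is therefore useful to know when a decoder loses nothing by simply propagating its last packet through the system dynamics.

Soleymani and Gündüz [1, Theorems 1 and 2] state that this linear decoder is always part of a globally optimal solution in two settings. In one, a source broadcasts to two monitors. In the other, two sources share a channel. Our aim was a simpler proof of these theorems. **That aim cannot be met, because both theorems are false as stated.** We give counterexamples, together with short proofs of versions that are true.

### A. Related Work

The closest studies fall into three groups. The first concerns a single link. Majorization arguments, developed by Hajek, Mitzel, and Yang [2] and by Lipsa and Martins [3], give global optimality for scalar sources. They have been extended to certain isotropic vector sources [4] and to Markovian packet loss [5]. Our scalar result is a variant of these results and borrows their idea, which we apply to value functions instead of beliefs.

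The second group concerns sources without memory on a shared channel. Vasconcelos and coauthors [6], [7] prove global optimality for independent sources with radially symmetric unimodal densities. They fix the estimates used during silence, optimize the scheduler, and then optimize those estimates. We use the same order of optimization.

The third group concerns general vector sources. The value-of-information equilibrium for one link is derived in [8], and our best-response argument is the same dynamic program. The symmetrization argument of [1] appeared earlier in [9] for a control problem, which we do not treat. Gao, Akyol, and Başar [10] showed that symmetric scheduling can be suboptimal in a different model, with an additional noisy channel. We know of no earlier counterexample to [1].

### B. Contributions and Outline

We determine the horizons and dimensions for which the policies of [1], with the price correction, are globally optimal for all model data. We do this for both settings, and for a single link with deterministic error rates. The positive proofs need no symmetrized policy. They use dynamic programming, a sign change, and Prékopa's theorem, with Riesz's inequality added for the scalar single-link case.

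Section II gives the model, and Section III states the results. Section IV proves them, using three lemmas from the Appendix. Section V evaluates one counterexample, and Section VI concludes.

### C. Preliminaries

We write $|x|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\varphi$ for the standard normal density. A function is *even* if it is unchanged when all its arguments change sign together. Log-concave functions may vanish. In particular, indicators of convex sets and positive parts of concave functions are log-concave. For a Borel set $B\subset\mathbb R$ of finite length $|B|$, the centered interval of that length is $B^*$.

## II. Problem Statement

There are two links $s\in\{1,2\}$. The source of link $s$ obeys

$$x_{s,k+1}=A_{s,k}x_{s,k}+w_{s,k},\qquad y_{s,k}=C_{s,k}x_{s,k}+v_{s,k},$$

where $x_{s,k}\in\mathbb R^n$. The initial state is Gaussian with mean $m_s$. The noises are centered Gaussian with positive definite covariances, and are independent of each other and of the initial state. The Kalman estimate $\check x_{s,k}=\mathsf E[x_{s,k}\mid y_{s,0:k}]$ satisfies

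$$\check x_{s,0}=m_s+\xi_{s,0},\qquad \check x_{s,k+1}=A_{s,k}\check x_{s,k}+\xi_{s,k+1},$$

where $\xi_{s,0},\xi_{s,1},\dots$ are independent centered Gaussian vectors, namely the innovations multiplied by the Kalman gains.

The error rates $\boldsymbol\lambda_k=(\lambda_{1,k},\lambda_{2,k})$ form a Markov chain, and $\lambda'_{s,k}=1-\lambda_{s,k}$. Given this chain, the variables $\gamma_{s,k}\in\{0,1\}$ are independent with means $\lambda'_{s,k}$. The channel is independent of the sources.

At time $k$ the encoder takes an action $a_k$, which determines whether link $s$ is used ($u_{s,k}=1$) or not ($u_{s,k}=0$). Put $h_{s,k}=u_{s,k}\gamma_{s,k}$. Decoder $s$ receives $z_{s,k+1}=\check x_{s,k}$ if $h_{s,k}=1$, and the erasure symbol $\mathfrak E$ otherwise. Also $z_{s,0}=\mathfrak E$.

The encoder knows all outputs and error rates up to time $k$, and all earlier actions and variables $\gamma_{s,t}$. Decoder $s$ chooses $\hat x_{s,k}$ from $z_{s,0:k}$. Policies are Borel and may be randomized. Action $a$ has price $\theta_{a,k}\ge0$, and the idle action $a=0$ is free. Given weights $\omega_{s,k}\ge0$, the loss of an encoder $\epsilon$ and a decoder $\delta$ is

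$$\Phi(\epsilon,\delta)=\mathsf E\sum_{k=0}^{N}\Big[\theta_{a_k,k}+\sum_{s}\omega_{s,k}|x_{s,k}-\hat x_{s,k}|^2\Big].$$

The choices $a_N=0$ and $\hat x_{s,0}=m_s$ are always optimal, and we fix them.

### A. State Estimation over a Broadcast Channel

*Problem 1* is to minimize $\Phi$ when both links have the same source. The actions are $0$ and $c$, where $c$ uses both links.

### B. State Estimation over a Multi-Access Channel

*Problem 2* is to minimize $\Phi$ when the sources are independent. The actions are $0$, $1$, and $2$, where action $j\ne0$ uses link $j$ alone. The two encoders of [1] share all their information, so we treat them as one.

The independence of the two sources and of the channel is implicit in [1]. All our counterexamples satisfy it and have deterministic error rates.

## III. Main Results

We first define the policies in question.

**Definition 1 (Linear decoder).** The decoder $\delta^{\mathsf l}$ outputs $\bar x_{s,k}$, where $\bar x_{s,0}=m_s$ and

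$$\bar x_{s,k+1}=A_{s,k}\big(\bar x_{s,k}+h_{s,k}(\check x_{s,k}-\bar x_{s,k})\big).$$

Its mismatch $e_{s,k}=\check x_{s,k}-\bar x_{s,k}$ obeys

$$e_{s,0}=\xi_{s,0},\qquad e_{s,k+1}=(1-h_{s,k})A_{s,k}e_{s,k}+\xi_{s,k+1}.\tag{1}$$

**Definition 2 (Value-of-information encoder).** Write $\mathbf e_k=(e_{1,k},e_{2,k})$, set $V_N=0$, and define

$$
\begin{aligned}
U_k(\mathbf e_k,\boldsymbol\lambda_k,a)&=\sum_s(1-u_{s,k}\lambda'_{s,k})\,\omega_{s,k+1}|A_{s,k}e_{s,k}|^2\\
&\quad+\mathsf E[V_{k+1}(\mathbf e_{k+1},\boldsymbol\lambda_{k+1})\mid \mathbf e_k,\boldsymbol\lambda_k,a_k=a],\\
V_k(\mathbf e_k,\boldsymbol\lambda_k)&=\min_a\{\theta_{a,k}+U_k(\mathbf e_k,\boldsymbol\lambda_k,a)\}.
\end{aligned}\tag{2}
$$

Let $\chi_{a,k}=U_k(\cdot,0)-U_k(\cdot,a)$. The encoder $\epsilon^{\mathsf v}$ chooses an action maximizing $\chi_{a,k}-\theta_{a,k}$. Ties go to transmission, and then to link 1.

**Definition 3 (Optimality).** A profile $(\epsilon,\delta)$ is *globally optimal* if it minimizes $\Phi$. The linear decoder is *strictly suboptimal* if some profile has loss below $\inf_\epsilon\Phi(\epsilon,\delta^{\mathsf l})$.

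Theorem 1 of [1] asserts that $(\epsilon^{\mathsf v},\delta^{\mathsf l})$ is globally optimal in Problem 1, and that $\bar x_{s,k}$ is the decoder's conditional mean. Theorem 2 of [1] asserts the same in Problem 2, with the rule that sends source $j$ when $\chi_{j,k}\ge\theta_{j,k}$ and $\chi_{j,k}>\chi_{3-j,k}$.

That last comparison omits the prices. For example, let $N=1$, $\theta_{1,0}=1$, and $\theta_{2,0}=0$. When $0<\chi_{2,0}<\chi_{1,0}<1$, the printed rule idles although sending source 2 is free and useful. Definition 2 repairs this slip, and agrees with the printed rule up to ties when the prices are equal. Our counterexamples do not rely on the slip.

**Theorem 1.** *For all model data in Problems 1 and 2, the following hold.*

*(a) The encoder $\epsilon^{\mathsf v}$ minimizes $\Phi(\cdot,\delta^{\mathsf l})$, and each $\chi_{a,k}$ is even in $\mathbf e_k$.*

*(b) In Problem 2, each $\chi_{a,k}$ is even in $e_{1,k}$ and in $e_{2,k}$ separately. Under $\epsilon^{\mathsf v}$ we have $\bar x_{s,k}=\mathsf E[x_{s,k}\mid z_{s,0:k}]$, so $\delta^{\mathsf l}$ minimizes $\Phi(\epsilon^{\mathsf v},\cdot)$.*

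*(c) If $N=1$, then $(\epsilon^{\mathsf v},\delta^{\mathsf l})$ is globally optimal.*

**Theorem 2.** *In each of Problems 1 and 2, for every $n\ge1$ and $N\ge2$, there are model data for which the linear decoder is strictly suboptimal.*

**Theorem 3.** *In either problem, suppose that $\omega_{2,k}=0$ for all $k$.*

*(a) If $n=1$, then $(\epsilon^{\mathsf v},\delta^{\mathsf l})$ is globally optimal for every $N$.*

*(b) If $N=2$ and the error rates are deterministic, then it is globally optimal for every $n$.*

*(c) For every $n\ge2$ and $N\ge3$, there are time-varying model data with no packet loss for which the linear decoder is strictly suboptimal.*

The proofs are in Section IV.

**Remark 1.** Step 2 of the proof in [1] imposes conditions on a symmetrized encoder, link by link, without showing that an admissible encoder satisfies them. Also, the proof of Lemma 4 there discards earlier packets because they are independent of later innovations. On a broadcast channel, this independence can fail after conditioning on silence, as Step 3 below shows.

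**Corollary 1.** *Fix $n\ge1$, $N\ge1$, and either problem. The profile $(\epsilon^{\mathsf v},\delta^{\mathsf l})$ is globally optimal for all model data if and only if $N=1$.*

*Proof.* Combine Theorems 1(c) and 2. ∎

## IV. Derivation of Main Results

We begin with Theorems 1 and 2.

**Step 0: Reduction.** The vector $x_{s,k+1}-A_{s,k}\check x_{s,k}$ is centered. It is independent of the outputs up to time $k$, the channel, and any randomization, and these determine $A_{s,k}\check x_{s,k}-\hat x_{s,k+1}$. Hence $\Phi$ differs by a policy-independent constant from

$$J(\epsilon,\delta)=\mathsf E\sum_{k=0}^{N-1}\Big[\theta_{a_k,k}+\sum_s\omega_{s,k+1}|A_{s,k}\check x_{s,k}-\hat x_{s,k+1}|^2\Big].$$

For lower bounds it suffices to consider deterministic decoders, since we can condition on their random seeds.

A counterexample extends to larger $N$ by giving the later times zero weight. It extends to larger $n$ by appending independent unobserved coordinates, on which every $\xi_{s,k}$ vanishes.

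**Step 1: Proof of Theorem 1(a) and (b).** Under $\delta^{\mathsf l}$,

$$A_{s,k}\check x_{s,k}-\bar x_{s,k+1}=(1-h_{s,k})A_{s,k}e_{s,k}.$$

By (1), minimizing $J(\cdot,\delta^{\mathsf l})$ is therefore a Markov decision problem with observed state $(\mathbf e_k,\boldsymbol\lambda_k)$ and finitely many actions. Its Bellman equation is (2), so $\epsilon^{\mathsf v}$ is optimal.

The stage costs are even and the increments $\xi_{s,k}$ have a symmetric joint law. Backward induction shows that $U_k$, $V_k$, and $\chi_{a,k}$ are even in $\mathbf e_k$. In Problem 2 the increments of the two sources are independent, so the same induction applies to each mismatch separately.

Now consider Problem 2 under $\epsilon^{\mathsf v}$, and fix $s$ and $k$. Let $B_\tau$ be the event that the last arrival on link $s$ up to time $k$ occurs at time $\tau$, with $\tau=0$ if there is none. On this event $e_{s,\tau}=\xi_{s,\tau}$.

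Change the signs of all $\xi_{s,t}$ with $t\ge\tau$. This involution preserves the joint law of the increments and the channel. On $B_\tau$, induction over $t=\tau,\dots,k$ shows that it negates $e_{s,t}$ and, by separate evenness, changes no action. It thus preserves $B_\tau$ and $z_{s,0:k}$ while negating $e_{s,k}$. Summing over $\tau$ gives $\mathsf E[e_{s,k}\mid z_{s,0:k}]=0$. Since $x_{s,k}-\check x_{s,k}$ is centered and independent of $z_{s,0:k}$, part (b) follows.

**Step 2: Proof of Theorem 1(c).** We omit time indices and condition on the error rates. On an erasure, decoder $s$ outputs a constant, say $A_sm_s+b_s$. Put $q_s=\omega_s|A_s\xi_s-b_s|^2$. The cost after a delivery is nonnegative, so every encoder satisfies

$$J\ge\mathsf E\min_a\Big\{\theta_a+\sum_s(1-u_s\lambda'_s)q_s\Big\}.\tag{3}$$

The profile $(\epsilon^{\mathsf v},\delta^{\mathsf l})$ attains this bound with $b=(b_1,b_2)=0$. It remains to show that $b=0$ minimizes the bound.

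In Problem 1, the minimum in (3) equals

$$\theta_c+\sum_s\lambda_sq_s-\Big(\theta_c-\sum_s\lambda'_sq_s\Big)_+.\tag{4}$$

Each $\mathsf Eq_s$ is smallest at $b=0$. The positive part is an even log-concave function of the common increment and $b$. By Lemma 1, its expectation is largest at $b=0$.

In Problem 2, the minimum in (3) is nondecreasing in each of the independent variables $q_1$ and $q_2$. By Lemma 1, the choice $b_s=0$ maximizes $\mathsf P(q_s\le t)$ for every $t$. Replacing $b_1$ and then $b_2$ by zero therefore cannot increase the bound. ∎

**Step 3: Proof of Theorem 2 for Problem 1.** Take $n=1$, $N=2$, $A=C=1$, a nondegenerate initial state, and unit weights. Take any constant price $\theta>0$ and any constant error rates $\lambda_1,\lambda_2\in(0,1)$. The common increments $\xi_0,\xi_1$ are nondegenerate. Write $p_s=1-\lambda_s$ and $p=p_1+p_2$. As in (4),

$$V_1(e_1,e_2)=\theta+\lambda_1e_1^2+\lambda_2e_2^2-(\theta-p_1e_1^2-p_2e_2^2)_+.$$

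Transmitting at time 0 does not increase the expected squared mismatches, and the positive part lies in $[0,\theta]$. Thus $\chi_{c,0}\ge p\xi_0^2-\theta$. In particular, $\epsilon^{\mathsf v}$ transmits when $\xi_0=x$ with

$$2\theta\le px^2<4\theta.$$

Condition on such an $x$ and on delivery to decoder 1, which then knows $x$. There are two cases at time 1.

- If decoder 2 also received the packet, the encoder idles when $p\xi_1^2<\theta$. This condition is symmetric in $\xi_1$.
- If decoder 2 missed it, which has probability $\lambda_2$, the encoder idles when $p_1\xi_1^2+p_2(x+\xi_1)^2<\theta$.

The second condition is equivalent to

$$p\Big(\xi_1+\frac{p_2x}{p}\Big)^2<\theta-\frac{p_1p_2}{p}x^2.$$

The right side is positive because $p_1p_2\le p^2/4$. So this condition defines a nonempty interval $Z_x$ with nonzero midpoint. Decoder 1 sees an erasure with probability $\lambda_1+p_1\mathbf 1_{a_1=0}$. Hence

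$$\mathsf E[\xi_1\mathbf 1_{z_{1,2}=\mathfrak E}\mid \xi_0=x,\ h_{1,0}=1]=p_1\lambda_2\,\mathsf E[\xi_1\mathbf 1_{\xi_1\in Z_x}]\ne0.$$

The last expectation is a nonzero multiple of the difference between the values of the density of $\xi_1$ at the endpoints of $Z_x$. Those values differ because the midpoint is not zero.

On this erasure the linear decoder outputs $\check x_0$, whereas the conditional mean of the state is $\check x_0+\mathsf E[\xi_1\mid z_{1,0:2}]$. The two differ with positive probability, so using the conditional mean strictly improves on $(\epsilon^{\mathsf v},\delta^{\mathsf l})$. By Theorem 1(a), the linear decoder is strictly suboptimal.

**Step 4: Proof of Theorem 2 for Problem 2.** Take $n=1$, $N=2$, $A=1$, zero means, and zero prices. By Lemma 2, we can take $\xi_{s,0}=X_s$ standard normal and $\xi_{s,1}=0$. Let $\lambda_{1,0}=1/2$, with all other error rates zero. For any $\mu>0$, set

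$$\omega_{1,1}=\omega_{1,2}=1,\qquad\omega_{2,1}=0,\qquad\omega_{2,2}=\mu.$$

Let $\delta^b$ agree with $\delta^{\mathsf l}$, except that $\hat x_{1,2}=b$ if no packet of source 1 has arrived. Given $X_1$ and $X_2$, the first actions have the following optimal costs.

- Sending source 2 costs $X_1^2$, because source 1 can be delivered in the next slot. Idling costs at least as much.
- Sending source 1 succeeds with probability $1/2$. Source 2 is then delivered next, and the cost is zero. Otherwise only one source can be delivered, and the cost is $X_1^2+\min\{(X_1-b)^2,\mu X_2^2\}$.

Choosing the better action gives

$$\min_\epsilon J(\epsilon,\delta^b)=\tfrac12+\tfrac12\,\mathsf E\min\{X_1^2,\ (X_1-b)^2,\ \mu X_2^2\}.\tag{5}$$

For $b\ne0$, the minimum inside the expectation never exceeds its value at $b=0$, and is smaller with positive probability. Since $\delta^0=\delta^{\mathsf l}$, the linear decoder is strictly suboptimal. Step 0 extends both examples to all $n\ge1$ and $N\ge2$. ∎

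We turn to Theorem 3. Only link 1 matters, so we drop its index. In particular, $\theta_k$ is the price of using it, and $\lambda$ is the first component of $\boldsymbol\lambda$. In Problem 2, action 2 has the same effect on this link as idling and costs at least as much.

**Step 5: A sufficient condition.** For offsets $b=(b_0,\dots,b_{N-1})$ in $(\mathbb R^n)^N$, set $V_N^b=0$ and

$$
\begin{aligned}
S_k^b(e,\boldsymbol\lambda)&=\omega_{k+1}|A_ke-b_k|^2+\mathsf E[V_{k+1}^b(A_ke+\xi_{k+1},\boldsymbol\lambda_{k+1})\mid\boldsymbol\lambda_k=\boldsymbol\lambda],\\
V_k^b(e,\boldsymbol\lambda)&=\min\{S_k^b(e,\boldsymbol\lambda),\ \kappa+\lambda S_k^b(e,\boldsymbol\lambda)\},
\end{aligned}\tag{6}
$$

where $\kappa=\theta_k+\lambda'S_k^0(0,\boldsymbol\lambda)$ depends on neither $e$ nor $b$. Then $V_k^0=V_k$. These functions are nonnegative and continuous in $e$, with at most quadratic growth uniformly in $\boldsymbol\lambda$.

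We claim that global optimality follows from

$$\mathsf EV_k^b(\xi_k,\boldsymbol\lambda)\ge\mathsf EV_k^0(\xi_k,\boldsymbol\lambda)\quad\text{for all fixed }k,\ b,\ \boldsymbol\lambda.\tag{7}$$

Fix any profile with a deterministic decoder. At time $k$, let $b_t$, for $t\ge k$, be the value that $\hat x_{t+1}-\bar x_{t+1}$ will take if no further packet arrives. The encoder knows these values. We show by backward induction that the remaining part of $J$, conditioned on the encoder's information, is at least $V_k^b(e_k,\boldsymbol\lambda_k)$.

This is clear for $k=N$. If $h_k=0$, the offsets do not change, and the induction hypothesis bounds the cost below by $S_k^b(e_k,\boldsymbol\lambda_k)$, excluding the current price. If $h_k=1$, then $e_{k+1}=\xi_{k+1}$, and this vector is independent of the new offsets and of $\boldsymbol\lambda_{k+1}$. The induction hypothesis and (7) then give the bound $S_k^0(0,\boldsymbol\lambda_k)$. Thus idling costs at least $S_k^b$, and transmitting costs at least $\kappa+\lambda S_k^b$. This completes the induction.

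Applying (7) at time 0 now gives $J\ge\mathsf EV_0^0(\xi_0,\boldsymbol\lambda_0)=J(\epsilon^{\mathsf v},\delta^{\mathsf l})$, as claimed.

**Step 6: Proof of Theorem 3(a) and (b).** For $n=1$, use the relation $\succeq$ defined before Lemma 3. It holds between $(e-b_k)^2$ and $e^2$, and Lemma 3 shows that every operation in (6) preserves it. Hence $V_k^b(\cdot,\boldsymbol\lambda)\succeq V_k^0(\cdot,\boldsymbol\lambda)$ for all $k$. Parts (iii) and (i) of that lemma give (7).

For $N=2$ with deterministic rates, we can write $S_k^b(e)=F(e,b)-L(e,b)$, where $F$ is even and convex, and $L$ is even, bounded, and log-concave. For $k=1$, take $L=0$. For $k=0$, put $q=\omega_2|A_1(A_0e+\xi_1)-b_1|^2$ and take

$$F=\omega_1|A_0e-b_0|^2+\theta_1+\lambda_1\mathsf Eq,\qquad L=\mathsf E(\theta_1-\lambda_1'q)_+.$$

Here $\lambda_1$ is the error rate at time 1, and $L$ is log-concave by Lemma 1. In both cases,

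$$V_k^b=\kappa+\lambda F-\lambda L-\int_{\mathbb R}\mathbf 1\{\lambda'F-\kappa<t<\lambda'L\}\,dt,$$

because the integral equals $(\kappa-\lambda'S_k^b)_+$.

The function $b\mapsto\mathsf EF(\xi_k,b)$ is even and convex, so it is smallest at zero. For each $t$, the integrand is the indicator of a symmetric convex set of pairs $(e,b)$. By Lemma 1, the expectations of $L$ and of these indicators are largest at $b=0$. This proves (7).

**Step 7: Proof of Theorem 3(c).** Take $n=2$, $N=3$, zero mean, unit weights on link 1, and no packet loss. For positive parameters $\alpha$, $\sigma$, and $\eta$, define quadratic forms in $x=(x_1,x_2)$ by

$$q_0=\alpha^2(x_1+x_2)^2+\eta|x|^2,\qquad q_1=x_1^2+\eta x_2^2,\qquad q_2=x_2^2/\eta^3.$$

Let $T_0=I$, choose square matrices with $|T_{k+1}x|^2=q_k(x)$, and put $A_k=T_{k+1}T_k^{-1}$ for $k=0,1,2$. By Lemma 2, we can take

$$\xi_0=X\sim\mathcal N(0,\sigma^2I),\qquad \xi_1=T_1Y\ \text{ with }Y\sim\mathcal N(0,I),\qquad\xi_2=0.$$

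In the coordinates $T_k^{-1}e_k$, the mismatch accumulates the increments $X,Y,0$ between deliveries, and silence at time $k$ costs $q_k$.

Set $\theta_2=1/\eta$ and $\theta_1=1+\theta_2$. The function $r(t)=(\eta^{-1}-t^2/\eta^3)_+$ has support $[-\eta,\eta]$ and integral $4/3$. In the new coordinates, (2) gives

$$V_2(x)=\theta_2-r(x_2),\qquad V_1(x)=\theta_1-g(x),\qquad g(x)=\big(1-q_1(x)+r(x_2)\big)_+.$$

Put $G(x)=\mathsf Eg(x+Y)$ and $\theta_0=1+G(0)$.

Let $b=(\beta/\alpha,0)$. Define $\delta^\beta$ to output $T_1b$ at time 1 if nothing has arrived, and $\bar x_k$ in all other cases. Transmitting at time 0 leads to total cost $1+\theta_1$, while idling leads to $q_0(X-b)+\theta_1-G(X)$. Therefore

$$\min_\epsilon J(\epsilon,\delta^\beta)=1+\theta_1-H(\beta),\qquad H(\beta)=\mathsf E\big(1-q_0(X-b)+G(X)\big)_+.$$

It suffices to choose the parameters so that $H(1.1)>H(0)$. We do this through three successive limits.

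*First, let $\eta\to0$.* We have $|g-(1-q_1)_+-r|\le q_1\mathbf 1_{|x_2|\le\eta}$ and $0\le G\le1+\frac43\varphi(0)$. Consequently $G(x)\to f_1(x_1)+f_2(x_2)$ boundedly, where

$$f_1(t)=\mathsf E\big(1-(t+Y_1)^2\big)_+,\qquad f_2(t)=\tfrac43\varphi(t).$$

Both functions are continuous, take values in $(0,1)$, and have Gaussian tails. Both $f_1(0)=2\varphi(1)$ and $f_2(0)$ exceed $0.4$. With $d_\beta(x)=1-(\alpha(x_1+x_2)-\beta)^2$, bounded convergence gives

$$H(\beta)\to H_0(\beta):=\mathsf E\big(d_\beta(X)+f_1(X_1)+f_2(X_2)\big)_+.$$

*Second, let $\sigma\to\infty$.* Put $D_i=(d+f_i)_+-d_+$, and define $\Gamma(d,x)$ by

$$(d+f_1+f_2)_+=d_++D_1+D_2+\Gamma(d,x).$$

Each $D_i$ is nondecreasing in $d$ and lies in $[0,f_i]$. Since $\Gamma$ is the increase of $D_2$ when $d$ increases by $f_1$, and symmetrically, we have $0\le\Gamma\le\min\{f_1,f_2\}\le\sqrt{f_1f_2}$. This bound is integrable on $\mathbb R^2$.

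At $d=d_\beta(x)$, the other terms behave as follows.

- The term $(d_\beta)_+$ is a compactly supported function of $x_1+x_2$, which $\beta$ merely translates. On compact sets, the density of $X_1+X_2$ is constant up to $O(\sigma^{-3})$. This term contributes $O(\sigma^{-3})$ to $H_0(\beta)-H_0(0)$.
- Each $D_i$ is at most $f_i(x_i)\mathbf 1_{d_\beta>-1}$, so it is integrable on $\mathbb R^2$. Translating the other coordinate shows that its integral does not depend on $\beta$.

The density of $X$, multiplied by $2\pi\sigma^2$, increases to 1. Dominated convergence yields

$$2\pi\sigma^2\big(H_0(\beta)-H_0(0)\big)\to\int_{\mathbb R^2}\big[\Gamma(d_\beta(x),x)-\Gamma(d_0(x),x)\big]\,dx.\tag{8}$$

*Third, let $\alpha\to0$ with $\beta=1.1$.* By dominated convergence, the integral in (8) tends to

$$\int_{\mathbb R^2}\big[\Gamma(-0.21,x)-\Gamma(1,x)\big]\,dx.$$

Here $\Gamma(1,x)=0$ everywhere. The function $\Gamma(-0.21,x)$ is nonnegative, and equals $0.21$ near the origin, where both $f_i$ exceed $0.21$. The limit is therefore positive.

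Choosing $\alpha$ small, then $\sigma$ large, and then $\eta$ small gives $H(1.1)>H(0)$. Step 0 extends the example to all $n\ge2$ and $N\ge3$. ∎

## V. Numerical Example

The gap in Step 4 can be substantial. Evaluating (5) at $b=0$ in polar coordinates gives

$$\min_\epsilon J(\epsilon,\delta^{\mathsf l})=\frac12+\frac2\pi\int_0^{\pi/2}\min\{\cos^2t,\mu\sin^2t\}\,dt=1-\frac{\sqrt\mu-(\mu-1)\arctan(1/\sqrt\mu)}{\pi}.$$

For $\mu=100$, this is about $0.958$.

Now send the sources in the order $1,2$ if $X_1>0$, and in the order $2,1$ otherwise. If decoder 1 has received nothing by time 2, it knows that $X_1>0$, and it outputs $b=\sqrt{2/\pi}$. The cost is

$$J=\frac12+\frac14+\frac14\Big(1-\frac2\pi\Big)=1-\frac1{2\pi}\approx0.841.$$

Using the order of transmissions to convey a sign thus lowers $J$ by about 12%, compared with the best encoder for the linear decoder.

## VI. Conclusions

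The two global optimality theorems of [1] fail for suitable data at every horizon $N\ge2$. On the broadcast channel, silence can be informative because the other monitor may have missed a packet. On the multi-access channel, the order of transmissions can carry information.

With the price correction, the policies are globally optimal for $N=1$ and in the single-link cases of Theorem 3(a) and (b). In the multi-access problem they are best responses to each other at every horizon. We have not determined the globally optimal policies for general data with $N\ge2$.

## VII. Appendix

The first lemma is a standard relative of Anderson's inequality [12]. It follows from Prékopa's theorem [11]: if $F\ge0$ is log-concave on $\mathbb R^p\times\mathbb R^q$ and the integrals are finite, then $b\mapsto\int F(x,b)\,dx$ is log-concave.

**Lemma 1.** *Let $\xi$ be a centered Gaussian vector, and let $f(x,b)\ge0$ be bounded, even, and log-concave. Then $b\mapsto\mathsf Ef(\xi,b)$ is even, log-concave, and largest at $b=0$.*

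*Proof.* Write $\xi=T\zeta$ with $\zeta$ standard normal, and apply Prékopa's theorem to $f(Tz,b)e^{-|z|^2/2}$. The substitution $z\mapsto-z$ gives evenness. An even log-concave function $P$ satisfies $P(0)\ge\sqrt{P(b)P(-b)}=P(b)$. ∎

The next lemma shows that the increments used in the counterexamples come from admissible sources.

**Lemma 2.** *Given matrices $A_k$ and positive definite matrices $\Sigma_0,\dots,\Sigma_\ell$, there is a source with $\operatorname{cov}\xi_k=\Sigma_k$ for $k\le\ell$ and $\xi_k=0$ for $k>\ell$.*

*Proof.* For $k\le\ell$, put $M_k=\Sigma_k+\varrho I$ with $\varrho>0$, and take $C_k=I$. Set $\operatorname{cov}x_0=M_0$ and

$$\operatorname{cov}v_k=(\varrho^{-1}I-M_k^{-1})^{-1},\qquad\operatorname{cov}w_{k-1}=M_k-\varrho A_{k-1}A_{k-1}^T\quad(k\ge1\text{ in the latter}).$$

These matrices are positive definite for small $\varrho$. By induction, the Kalman filter has prior covariance $M_k$ and posterior covariance $\varrho I$. Their difference is $\operatorname{cov}\xi_k=\Sigma_k$. For $k>\ell$, take $C_k=0$ and any positive definite noise covariances. ∎

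The last lemma uses the following case of Riesz's inequality [13, Theorem 3.7]. If $\phi$ is a centered Gaussian density and $B,D\subset\mathbb R$ have finite length, then

$$\int_D\mathbf 1_B*\phi\le\int_{D^*}\mathbf 1_{B^*}*\phi.$$

Consider continuous functions $f,g:\mathbb R\to[0,\infty)$ of at most quadratic growth. Write $f\succeq g$ if $g$ is a nondecreasing function of $|e|$ and

$$\int_Bf\ge\int_{B^*}g\quad\text{for every bounded Borel set }B.$$

This relation is preserved by sums and nonnegative mixtures. Also $(e-b)^2\succeq e^2$, because a centered interval minimizes $\int_Be^2\,de$ among sets of given length.

**Lemma 3.** *Suppose that $f\succeq g$. Then:*

*(i) $f(0)\ge g(0)$.*

*(ii) $\psi(f)\succeq\psi(g)$ for $\psi(t)=\min\{t,\kappa+\lambda t\}$, where $\kappa\ge0$ and $0\le\lambda\le1$.*

*(iii) $\mathsf Ef(Ae+\xi)\succeq\mathsf Eg(Ae+\xi)$ as functions of $e$, for every real $A$ and centered Gaussian $\xi$.*

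*Proof.* For (i), shrink a centered interval to the origin.

For (ii), the function $\psi(g)$ is nondecreasing in $|e|$. Let $D\subseteq B$ be the set where $\psi(f)=f$. Then

$$
\begin{aligned}
\int_B\psi(f)&=\lambda\int_Bf+(1-\lambda)\int_Df+\kappa|B\setminus D|\\
&\ge\int_{D^*}g+\int_{B^*\setminus D^*}(\kappa+\lambda g)\ \ge\ \int_{B^*}\psi(g).
\end{aligned}
$$

For (iii), scaling by $A\ne0$ is a change of variables, and the case $A=0$ follows from (i). It remains to treat convolution with a centered Gaussian density $\phi$.

Each set $\{g\le t\}$ is a centered interval, possibly empty or unbounded. By Lemma 1, $\mathsf P(g(e+\xi)\le t)$ is even and log-concave in $e$, hence nonincreasing in $|e|$. So $g*\phi$ is nondecreasing in $|e|$.

Put $p=\mathbf 1_B*\phi$ and $\bar p=\mathbf 1_{B^*}*\phi$. Let $p^*$ be the function with level sets $\{p>t\}^*$. The sets $\{p>t\}$ are bounded for $t>0$, so applying $f\succeq g$ to them and integrating over $t$ gives $\int fp\ge\int gp^*$.

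For every bounded centered interval $Z$, Riesz's inequality gives

$$\int_Zp^*=\sup_{|D|=|Z|}\int_Dp\le\int_Z\bar p.$$

Both $p^*$ and $\bar p$ have integral $|B|$, so the reverse inequality holds on each set $\{g>t\}$. Integrating over $t$ yields $\int gp^*\ge\int g\bar p$. Therefore

$$\int_Bf*\phi=\int fp\ \ge\ \int g\bar p=\int_{B^*}g*\phi.\qquad∎$$
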